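\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\EXP{{\bf E}}
\def\PROB{{\bf P}}
\def\F{{\cal F}}
\def\X{{\cal X}}
\def\T{{\cal T}}
\def\one{{\bf 1}}
\def\proof{\medskip\par\noindent{\bf Proof.}\ \ }
\newcommand{\step}[1]{\medskip\par\noindent{\bf Step #1.}\ }

\begin{document}

\title{Coupling for state dependent queues\\ with ergodic arrivals and services}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the coupling theorem of Loynes and of Gy\"orfi and Morvai to
arbitrary measurable recursions with stationary and ergodic input. Almost
surely, every path that visits a stationary random set of finite mean size
with positive upper frequency eventually coincides with one of countably many
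stationary and ergodic solutions. For a constant initial state, the existence
of such a set is also necessary. We deduce coupling with one of finitely many
such solutions in two models: Lindley's recursion with state dependent
increments, under a conditional drift condition and integrable bounds, and
the subcritical join-the-shortest-queue system with integer service and
interarrival times.
\end{abstract}

\section{Introduction}

Gy\"orfi and Morvai (2007, Theorem 1), following Loynes (1962), proved that if
$\{Z_i\}$ is stationary and ergodic with negative mean, then every solution of
$X_{n+1}=(X_n+Z_{n+1})^+$ agrees from some time on with a stationary and
ergodic sequence. The proof starts the queue in the remote past and uses
monotonicity. This property is usually lost when admission, service or routing
depends on the state.

The standard substitute is Borovkov's method of renovating events (cf.\
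Borovkov, Foss (1992)). Lisek (1982), Flipo (1983) and Neveu (1984) constructed
stationary solutions on extensions of the probability space, and Moyal (2015)
united these ideas in one backward scheme. His Proposition 3(v) (in the
numbering of the preprint) is the result closest to ours. It requires the
state to lie in a finite random set whenever a given \emph{stationary}
sequence of events occurs. Anantharam and Konstantopoulos (1997) obtain
stationary solutions, without coupling, from tightness and a continuity
condition. For countable state spaces, invariant measures and ergodic theorems
are also provided by the theory of Markov chains in random environments
(Cogburn (1984), Orey (1991)).

We show that the times of the visits to the finite set need no stationarity.
It is enough that the path under consideration makes them with positive upper
frequency, and for a constant initial state this criterion is exact
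(Theorem~\ref{main}). The criterion can be checked by a drift inequality
(Theorem~\ref{drift}). In this way the theorem of Gy\"orfi and Morvai extends
to state dependent increments (Corollary~\ref{lindley}), including cases where
the backward iterates are unbounded and stationary renovating events do not
exist (Proposition~\ref{backward}). In general one limit sequence has to be
replaced by several. As a further application we answer, for integer times,
two questions of Foss (2009) on joining the shortest queue.

\section{Stability}

\subsection{General result}

Let the input $\xi=\{\xi_i\}_{i\in\mathbb Z}$ be stationary and ergodic, let
$\theta$ be the left shift, and consider
\begin{equation}\label{rec}
X_{n+1}=f(X_n,\xi_{n+1}).
\end{equation}
The state space $\X$ and the range of $\xi_i$ are standard Borel spaces, and
$f$ is measurable. The initial state $X_0$ may depend on $\xi$ in any way. A
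\emph{path} is a sequence satisfying (\ref{rec}) for the given realization of
$\xi$. We write $\Phi_{s,t}(x)$ for the value at time $t$ of the path started
from $x$ at time $s$. The probability space may be enlarged by an independent
uniform random variable.

\begin{definition}
A \emph{regime} is a random two-sided path $\{X'_i\}$ such that
$\{(\xi_i,X'_i)\}$ is stationary. It is \emph{ergodic} if this pair sequence
is. Two paths are \emph{coupled} if they agree for all large $n$.
\end{definition}

\begin{definition}
A \emph{stationary set} is a sequence $K_n=K(\theta^n\xi)$ of finite, possibly
empty, subsets of $\X$ such that $\{(\omega,x):x\in K(\omega)\}$ is Borel and
$\kappa=\EXP|K_0|<\infty$. The \emph{frequency} of a path $\{x_n\}$ in $K$ is
\[
\gamma=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\one\{x_i\in K_i\}.
\]
\end{definition}

The basic example is $K_n=\{0\}$, the empty system.

\begin{theorem}\label{main}
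(i) For every stationary set $K$ there is an at most countable, possibly
empty, family of ergodic regimes $X^j$, no two of which ever meet, such that
\begin{equation}\label{sum}
\gamma_j:=\PROB\{X^j_0\in K_0\}>0,\qquad \sum_j\gamma_j\le\kappa,
\end{equation}
and almost surely the following holds for all paths simultaneously. The
frequency $\gamma$ exists. It is positive if and only if the path is coupled
with some $X^j$, and then $\gamma=\gamma_j$.

(ii) Conversely, let $X_0=x_0$ be constant and let $X'$ be any regime. Almost
surely on the event that $X$ is coupled with $X'$, there is an $l$ such that
$X$ has positive frequency in the stationary set
$K^l_n=\{\Phi_{n-l,n}(x_0)\}$.
\end{theorem}

Step 1 below is, in substance, the mass transport argument of Baccelli and
Haji-Mirsadeghi (2018) for point-shifts. The finite extensions in Step 4 are of
the kind used by Flipo, Neveu and Moyal.

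\proof
Let $\pi$ be the law of $\xi$, and let $\nu$ be the product of $\pi$ and
counting measure, defined on Borel sets of pairs $(\omega,x)$ with countable
fibres. By the Lusin--Novikov theorem such a set is a countable disjoint union
of Borel graphs. The map
\[
\Theta(\omega,x)=(\theta\omega,f(x,\omega_1))
\]
sends each Borel graph bijectively onto a Borel graph, preserving $\nu$. A
$\nu$-null set projects onto a $\pi$-null set. Hence a statement valid
$\nu$-a.e.\ becomes valid everywhere once a shift invariant null set of inputs
is removed. We make such removals without comment.

\step{1}
Put $G=\{(\omega,x):x\in K(\omega)\}$, so that $\nu(G)=\kappa$. Let $D\subset G$
be the set of points that return to $G$ under $\Theta$, let $\rho$ be the first
return time, and let $\varphi=\Theta^\rho:D\to G$. Splitting $D$ into graphs on
which $\rho$ is constant, we get
\begin{equation}\label{transport}
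\nu(B)=\int_G|\varphi^{-1}(v)\cap B|\,d\nu(v)
\qquad\mbox{for Borel }B\subset D.
\end{equation}
Define the decreasing Borel sets
\[
G_0=G,\qquad G_{h+1}=\varphi(G_h\cap D),\qquad G_\infty=\bigcap_hG_h .
\]
We claim that $\varphi$ is a measure preserving bijection of $G_\infty$.

Clearly $\varphi(G_\infty\cap D)\subset G_\infty$. By (\ref{transport}) with
$B=D$, every point has finitely many preimages. A point of $G_\infty$ has a
preimage in each $G_h$, and therefore one in $G_\infty$. Thus
\[
\nu(G_\infty\cap D)=\int_{G_\infty}|\varphi^{-1}(v)\cap G_\infty|\,d\nu(v)
\ge\nu(G_\infty).
\]
Equality must hold. So $G_\infty\subset D$, and each point of $G_\infty$ has
exactly one preimage in $G_\infty$. Now (\ref{transport}) gives
$\nu(B)=\nu(\varphi B)$ for $B\subset G_\infty$, proving the claim.

\step{2}
A path such that $(\theta^n\xi,x_n)$ never belongs to $G_\infty$ has frequency
zero. Indeed, all its visits to $G$ after the first $h$ lie in
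$G_h\setminus G_\infty$. Its upper frequency is therefore at most
\[
\lim_{n\to\infty}\frac1n\sum_{i=1}^n
|\{x:(\theta^i\xi,x)\in G_h\setminus G_\infty\}|=\nu(G_h\setminus G_\infty),
\]
by Birkhoff's theorem. This tends to $0$ as $h\to\infty$. The exceptional null
set does not depend on the path.

\step{3}
Call a two-sided path a \emph{strand} if $(\theta^n\xi,x_n)\in G_\infty$ for
infinitely many negative $n$. By Step 1, a path that visits $G_\infty$ follows
a strand from then on, and the visits of a strand to $G$ form a two-sided
$\varphi$-orbit in $G_\infty$. Two strands that meet share a later visit to
$G_\infty$. By injectivity they share all earlier visits, so they are equal.

Apply Birkhoff's theorem to $\varphi$ and $\rho\ge1$ on the finite measure
space $G_\infty$. The averages of the successive return times converge in
$[1,\infty]$, so every strand has a frequency. Together with Step 2, this shows
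that every path has a frequency, which is positive exactly when the path is
coupled with a strand of positive frequency. Different strands occupy
different points of $K_n$, so their frequencies sum to at most $\kappa$.

\step{4}
For $q\ge1$, let $A^q(\omega)$ be the set of positions at time $0$ of the
strands with frequency at least $1/q$. It has at most $q\kappa$ points, and it
is the fibre of the Borel set
\[
A^q=\bigcup_{n\ge0}\Theta^n\bigl(G_\infty\cap\{\gamma\ge1/q\}\bigr).
\]
By Step 3, $\Theta$ is a bijection of $A^q$, and it preserves $\nu$ there.
Since $\xi$ is ergodic, the fibres of an invariant subset of $A^q$ have
constant size, so such a subset has integer measure. Consequently
$\bigcup_qA^q$ splits into countably many invariant pieces with finite fibres,
on each of which $\Theta$ is ergodic.

For each piece $A$, number the points of $A(\xi)$ in a uniformly random order
and follow the strands through them. For each resulting sequence $X^j$, the law
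of $(\xi,X^j_0)$ is the normalized restriction of $\nu$ to $A$. Thus $X^j$ is
an ergodic regime, and its frequency is $\gamma_j$. These sequences list all
strands of positive frequency, which proves (i).

\step{5}
If $X$ is coupled with $X'$, then $X'_l=\Phi_{0,l}(x_0)$ for some $l$. For
fixed $l$ the events $\{X'_n\in K^l_n\}$ form a stationary sequence. Almost
surely, if one event of a stationary sequence occurs, then they occur with
positive frequency. Since $X_n=X'_n$ for large $n$, (ii) follows.
\hfill$\Box$

\medskip\noindent
{\bf Remark 1.}
By (\ref{sum}), at most $\kappa/\gamma_0$ of the regimes have
$\gamma_j\ge\gamma_0$. In particular, all paths with frequency above
$\kappa/2$ are coupled with one and the same regime. The bound is attained by
$X_{n+1}=X_n-1 \pmod k$ with $K_n=\{0\}$. Also, if a regime $X'$ is almost
surely coupled with some $X^j$, then Birkhoff's theorem, applied to cylinder
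sets, shows that the law of $(\xi,X')$ is a mixture of the laws of the
$(\xi,X^j)$.

\medskip
Because the frequency exists, it can be estimated through expectations. The
next result combines the drift condition of Foster (1953) with the mean
condition of Loynes. Put $\F_n=\sigma(X_0;\ \xi_i,\ i\le n)$. By a
\emph{stationary function of the input} we mean a sequence $g(\theta^n\xi)$
with $g$ measurable.

\begin{theorem}\label{drift}
Let $K$ be a stationary set, $I_n=\one\{X_n\in K_n\}$, and let
$V:\X\to[0,\infty)$ be measurable. Let $\zeta_n$ and $c_n\ge0$ be integrable
stationary functions of the input with $\EXP\zeta_0=-a<0$. Suppose that for all
$n\ge0$
\begin{equation}\label{foster}
\EXP\{V(X_{n+1})\mid\F_n\}\le
V(X_n)+\EXP\{\zeta_{n+1}+c_{n+1}(I_n+I_{n+1})\mid\F_n\}.
\end{equation}
Choose $M>0$ with $\EXP(c_0-M)^+\le a/4$. Then almost surely $X$ has frequency
at least $a/(4M)$ in $K$, and is coupled with one of at most $4M\kappa/a$
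ergodic regimes. These regimes do not depend on $X_0$.
\end{theorem}

\proof
Take $F\in\F_m$ on which $V(X_m)$ is bounded. Iterating (\ref{foster}) gives
\[
0\le\EXP\{V(X_m)\one_F\}+\sum_{i=m+1}^n
\EXP\bigl\{\bigl(\zeta_i+2(c_i-M)^++M(I_{i-1}+I_i)\bigr)\one_F\bigr\}.
\]
Divide by $n$ and let $n\to\infty$. By the $L^1$ ergodic theorem and
Theorem~\ref{main},
\[
0\le-\frac a2\,\PROB\{F\}+2M\,\EXP\{\gamma\one_F\}.
\]
Hence $\EXP\{\gamma\mid\F_m\}\ge a/(4M)$ for every $m$. The variable $\gamma$
is a function of $X_0$ and $\xi$, so martingale convergence gives
$\gamma\ge a/(4M)$. Now use Theorem~\ref{main} and Remark 1.
\hfill$\Box$

\subsection{Waiting time for state dependent G/G/1}

Let $X_0\ge0$ and
\begin{equation}\label{sd}
X_{n+1}=(X_n+Z_{n+1}(X_n))^+,
\end{equation}
where $Z_n(x)=z(x,\xi_n)$ and $z$ is measurable. Thus admission, service times
and interarrival times may all depend on the current waiting time.

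\begin{corollary}\label{lindley}
Let $\zeta_n$ and $\beta_n\ge0$ be integrable stationary functions of the input
with $\EXP\zeta_0<0$. Assume that $Z_n(x)\ge-\beta_n$ for all $x$, that
$Z_n(0)\le\beta_n$, and that for all $n\ge0$
\[
\EXP\{Z_{n+1}(X_n)\mid\F_n\}\le\EXP\{\zeta_{n+1}\mid\F_n\}
\quad\mbox{on }\{X_n>0\}.
\]
Then almost surely $X$ is coupled with one of finitely many ergodic regimes,
which do not depend on $X_0$. If $x+z(x,u)$ is nondecreasing in $x$ for every
$u$, then a single regime $X'$ suffices, and
$X'_0=\sup_{n\ge0}\Phi_{-n,0}(0)$.
\end{corollary}

\proof
Take $V(x)=x$, $K_n=\{0\}$ and $c_n=\beta_n+|\zeta_n|$. We have
\[
X_{n+1}\le X_n+Z_{n+1}(X_n)+\beta_{n+1}I_{n+1},
\qquad Z_{n+1}(0)\le\zeta_{n+1}+c_{n+1}.
\]
So (\ref{foster}) holds and Theorem~\ref{drift} applies.

In the monotone case, suppose that Theorem~\ref{main} gave two regimes. Once
the first visits $0$, it stays below the second. They would then meet at the
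next zero of the second, which is impossible. Finally, $\Phi_{-n,0}(0)$ is
nondecreasing in $n$, and it equals $X'_0$ for each of the infinitely many $n$
with $X'_{-n}=0$.
\hfill$\Box$

\medskip\noindent
{\bf Remark 2.}
If $Z_n(x)=Z_n$ is integrable with negative mean, take $\zeta_n=Z_n$ and
$\beta_n=|Z_n|$. The assumptions then hold for every $X_0\ge0$, and we recover
Theorem 1 of Gy\"orfi and Morvai (2007), with
$X'_0=\sup_{n\ge0}\sum_{i=0}^{n-1}Z_{-i}$.

\medskip
Stationary renovating events cannot give Corollary~\ref{lindley}. To see this,
let $X_0=0$ and suppose that $X_n\in K_n$ on $B_n$ for all $n\ge n_0$. Here
$K_n=K(\theta^n\xi)$ is finite, and $\one_{B_n}$ is a stationary function of
the input with $\PROB\{B_0\}>0$. By shifting, $\Phi_{t-n,t}(0)\in K_t$ on $B_t$
for all $t$ and all $n\ge n_0$. Some $B_t$ with $t<0$ occurs, so the set
$\{\Phi_{-n,0}(0):n\ge0\}$ is finite. This can fail under our assumptions.

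\begin{proposition}\label{backward}
There is a recursion (\ref{sd}) with $X_0=0$ that satisfies the drift and
integrability assumptions of Corollary~\ref{lindley}, and for which
$\sup_n\Phi_{-n,0}(0)=\infty$ almost surely.
\end{proposition}

\proof
Let $h\ge1$ be an integer valued random variable with $\EXP h<\infty$ and
$\EXP h^2=\infty$. Given $h$, let $U$ be uniform on $\{1,\dots,h\}$. The input
is the stationary concatenation of independent cycles. A cycle consists of $h$
slots with $\xi_n=0$ and $Z_n(x)=1$, followed by a closing slot with
$\xi_n=(h,U)$ and
\[
Z_n(x)=h^2\one\{x=U\}-3h .
\]
Put $(\zeta_n,\beta_n)=(-2h,3h)$ in closing slots and $(1,1)$ in the others.
Both are integrable, and $\EXP\zeta_0=-\EXP h/(\EXP h+1)<0$. Given $\F_n$ and
given that slot $n+1$ closes a cycle, $U=X_n$ has probability at most $1/h$.
So the assumptions hold.

Number the cycles backwards, with cycle $0$ containing time $0$. For $j\ge1$,
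start from $0$ when exactly $U_j$ slots remain before the closing slot of cycle
$j$. This path receives the jump $h_j^2$, so its value at time $0$ is at least
$h_j^2-3(h_0+\dots+h_j)$. The sum is $O(j)$ by the strong law, whereas
$\limsup h_j^2/j=\infty$ by the Borel--Cantelli lemma.
\hfill$\Box$

\subsection{Queue lengths in discrete time}

In a slotted network the state space is typically countable. Tightness then
implies coupling, whatever the scheduling or routing rule $f$ may be.

\begin{corollary}\label{countable}
Let $\X$ be countable, and let the finite sets $F_r$ increase to $\X$. There
are at most countably many ergodic regimes such that almost surely every path
is either coupled with one of them or has frequency zero in every finite set.
For any $X_0$, the probability of the first alternative is
\[
\lim_{r\to\infty}\lim_{n\to\infty}\frac1n\sum_{i=1}^n\PROB\{X_i\in F_r\}.
\]
\end{corollary}

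\proof
Collect the regimes given by Theorem~\ref{main} for the sets $F_r$. A path
coupled with $X^j$ has frequency $\PROB\{X^j_0\in F_r\}$ in $F_r$, and this
tends to $1$. All other paths have frequency $0$ in every $F_r$. Take
expectations.
\hfill$\Box$

\medskip\noindent
{\bf Remark 3.}
Countability cannot be dropped. In (\ref{sd}) let the functions $Z_n$ be
i.i.d., equal with probability $1/2$ each to $2\cdot\one\{x\le1\}$ or to
$-U\one\{x>1+U\}$, where $U$ is uniform on $(0,1)$. Every path enters
$(1,\infty)$, stays there, and decreases to $1$. So every path is bounded, but
no regime exists.

\subsection{Joining the shortest queue}

There are $m$ servers of unit speed, each with its own first come first served
queue. Customer $n$ has service time $S_n$ and arrives $T_n$ time units after
customer $n-1$. It joins a queue with the fewest customers, counting those in
service. Departures precede simultaneous arrivals. Ties are broken by any
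measurable rule, which may use the state and an auxiliary variable $U_n$.

The state $X_n$ consists of the $m$ lists of residual service times found by
customer $n$. It satisfies (\ref{rec}) with $\xi_{n+1}=(S_n,T_{n+1},U_n)$,
which we assume to be stationary and ergodic. Stability for i.i.d.\ input is
known (cf.\ Foss, Chernova (1998)). For ergodic input, Foss (2009, Section 2)
asked, among other things, how many stationary regimes there may be and when
the distributions converge.

\begin{corollary}\label{jsq}
Let $S_n\ge1$, $T_n\ge0$ and all residual service times be integers, and assume
$\EXP S_0<m\EXP T_0<\infty$. Then there are a finite set $K$ and a constant
$\gamma_0>0$ such that almost surely every path has frequency at least
$\gamma_0$ in $K$. Consequently, almost surely every path is coupled with one
of finitely many ergodic regimes, and the law of any regime is a mixture of
their laws.
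\end{corollary}

\proof
Choose $\eta\in(0,1)$ so that $Y_i=S_i-(m-\eta)T_i$ has negative mean. Put
$p=\PROB\{T_0\ge1\}>0$ and $\delta=\eta p/9$.

\step{1}
There is a constant $\varepsilon>0$ such that almost surely, for all large $n$,
\begin{equation}\label{few}
\sum_{i\in B}S_i\le\delta n,\qquad \sum_{i\in E}Y_i\le\delta n,
\end{equation}
whenever $B,E\subset\{1,\dots,n\}$, $|B|\le\varepsilon n$, and $E$ is a union
of at most $\varepsilon n$ intervals of integers.

The first sum is at most $t|B|+\sum_{i\le n}(S_i-t)^+$. By Birkhoff's theorem
it suffices to take $t$ large and then $\varepsilon$ small. For the second sum,
put $\bar Y_i=(Y_i+\dots+Y_{i+L-1})/L$, with $L$ so large that
$\EXP\bar Y_0^+<\delta/2$. Then $\sum_{i\in E}\bar Y_i\le\delta n/2$ for large
$n$. This differs from $\sum_{i\in E}Y_i$ by at most the sum of $|Y_i|$ over a
set of at most $2L\varepsilon n$ indices in $\{1,\dots,n+L\}$. The same
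truncation makes that sum at most $\delta n/2$ if $\varepsilon$ is small.

\step{2}
Fix $R$ with $\sum_{H=1}^R1/(H+1)\ge2/\varepsilon$. Take any path, let customer
$0$ arrive at time $0$, and let $w$ be the total work just after this arrival.
Call the customers then present \emph{initial}. Let $u_H$ be the number of
customers among $1,\dots,n$ who join a queue holding exactly $H$ customers.
Since $\sum_Hu_H\le n$, there is an $H\le R$, depending on $n$ and on the path,
with
\[
(H+1)u_H\le\varepsilon n/2 .
\]
Call a queue \emph{long} if it holds more than $H$ customers. Let $E$ be the
set of customers among $1,\dots,n$ who find all queues long, and $E'\supset E$
the set of those who find at least one long queue. A queue becomes long only
when one of the $u_H$ customers arrives. So $E$ is a union of at most
$u_H+1\le\varepsilon n$ intervals when $n$ is large.

Let $\Lambda$ be the total work done in long queues up to the arrival of
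customer $n$. Queues do not grow between arrivals, so
\[
\Lambda\ge m\sum_{i\in E}T_i+\sum_{i\in E'\setminus E}T_i
\ge(m-\eta)\sum_{i\in E}T_i+\eta\sum_{i\in E'}T_i .
\]
Now consider a non-initial customer who is served while its queue is long. If
it joined a long queue, then it belongs to $E$ by the routing rule. Otherwise
it was one of the $H+1$ customers in that queue at a moment when the queue
became long. There are at most $(H+1)u_H$ customers of the second kind, so
(\ref{few}) gives
\[
\Lambda\le w+\sum_{i\in E}S_i+\delta n .
\]
Comparing the two bounds and using (\ref{few}) again, we get for large $n$
\[
\eta\sum_{i\in E'}T_i\le w+\sum_{i\in E}Y_i+\delta n\le3\delta n .
\]
Hence at most $pn/3$ customers $i\le n$ have $T_i\ge1$ and find a queue with
more than $R$ customers.

\step{3}
Choose an integer $M$ with $(R+1)\EXP\{S_0\one\{S_0>M\}\}<p/3$. Let $K$ be the
finite set of states in which all queues hold at most $R$ customers and all
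residual service times are at most $M$.

Consider the customers $i\le n$ with $T_i\ge1$ who find at most $R$ customers
in every queue, but for whom $X_i\notin K$. Their arrival times are distinct
positive integers, so at most $w$ of them arrive before the initial customers
have left. Each of the others finds a queue in which some customer $j\le n$ is
the first with residual service time above $M$. Then $S_j>M$, and $j$ is in
service or will begin service within $RM$ time units. For a given $j$ this
leaves at most $S_j+RM\le(R+1)S_j$ possible arrival times. The number of
customers considered is thus at most
\[
w+(R+1)\sum_{j=1}^nS_j\one\{S_j>M\},
\]
which is at most $pn/3$ for large $n$.

The customers with $T_i\ge1$ have frequency $p$. By Step 2 and the last bound,
the path has frequency at least $p/3$ in $K$. The exceptional null sets depend
only on the input. Theorem~\ref{main} and Remark 1 finish the proof.
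\hfill$\Box$

\section{Limit distribution}

Coupling with a single regime implies that the law of $X_n$ converges in total
variation. With several regimes, the one that is reached depends on the input
and on $X_0$, and the law of $X_n$ may oscillate. Its averages still converge.
If the input is mixing and the frequency is bounded away from zero, the
oscillation is asymptotically periodic. Part (b) below is related to the
theorem of Rudolph (1985) on isometric extensions of mixing systems, and part
(c) to the classical description of the tail $\sigma$-field of a recurrent
Markov chain. We prove both directly.

\begin{theorem}\label{limit}
(a) If $X$ is almost surely coupled with one of countably many ergodic regimes,
then the Ces\`aro means of the laws of $(X_{n+i})_{i\ge0}$ converge in total
variation to a mixture of the laws of these regimes.

For (b) and (c), assume that almost surely $X$ has frequency at least
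$\gamma_0>0$ in a stationary set $K$. Let $k$ be the number of regimes in
Theorem~\ref{main} with $\gamma_j\ge\gamma_0$, and put $d=k!$.

(b) If $\xi$ is mixing in the sense of ergodic theory, then for each $i$ the
law of $X_{nd+i}$ converges on every Borel set as $n\to\infty$. For countable
$\X$ it converges in total variation.

(c) If $K$ is nonrandom and $\bigcap_n\sigma(\xi_i,\ i\ge n)$ is trivial, then
the law of the whole sequence $(X_{nd+i})_{i\ge0}$ converges in total
variation.
\end{theorem}

The assumption on the frequency holds, with a nonrandom $K$, in
Corollaries~\ref{lindley} and~\ref{jsq}.

\proof
Let $J$ be the first index such that $X$ is coupled with $X^J$. The probability
that $X$ and $X^J$ differ somewhere after time $n$ tends to $0$, so we may
replace $X$ by $X^J$.

\step{1}
The law of $X^j$ restricted to the event $\{J=j\}$ has a density $h_j\le1$ with
respect to the law of $X^j$. By the $L^1$ ergodic theorem, the averages of the
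shifts of $h_j$ converge to $\PROB\{J=j\}$. Summing over $j$ proves (a).

\step{2}
Let $A$ be the union of the pieces with frequency at least $\gamma_0$ from the
proof of Theorem~\ref{main}, and put $\mu=\nu/k$ on $A$. The law of
$(\xi,X^J_0)$ has a density $h\le k$ with respect to $\mu$. Let
$Ug=g\circ\Theta$, a unitary operator on $L^2(\mu)$. Then
\[
\PROB\{X^J_n\in B\}=\langle U^n\one_{\{x\in B\}},h\rangle .
\]
So convergence on Borel sets follows if $U^{nd}$ converges in the weak operator
topology. We show that it converges to the projection onto the closed span of
the eigenfunctions of $U$.

Let $Ug=\lambda g$ with $g\ne0$. The invariant set $\{g\ne0\}$ has fibres of a
constant size $r$, where $1\le r\le k$. The product of the values of $g$ over
such a fibre is a nonvanishing eigenfunction of $\theta$ with eigenvalue
$\lambda^r$. Mixing gives $\lambda^r=1$, and therefore $U^dg=g$.

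Now let $W$ be a weak limit point of $U^{nd}$. For $g\in L^2(\mu)$ put
$\bar g(\omega)=\sum_{x\in A(\omega)}|g(\omega,x)|$. By mixing,
\[
|\langle U^ng_1,g_2\rangle|\le\int(\bar g_1\circ\theta^n)\,\bar g_2\,d\pi
\longrightarrow k^2\|g_1\|_1\|g_2\|_1 .
\]
Thus $W$ is bounded from $L^1$ to $L^\infty$. It therefore has a bounded kernel
and is compact on $L^2$. The operator $W^*W$ commutes with $U$, so its
eigenspaces for nonzero eigenvalues are finite dimensional and spanned by
eigenfunctions of $U$. Hence $W$ vanishes on the orthogonal complement of the
eigenfunctions of $U$. On the eigenfunctions it is the identity. This
identifies $W$ and proves the convergence.

The laws of $X^J_n$ are dominated by a fixed finite measure, so their limits
are probability measures. For countable $\X$, Scheff\'e's lemma completes the
proof of (b).

\step{3}
On $(A,\mu)$ let $x_n$ be the second coordinate of $\Theta^n$, and put
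$\T_n=\sigma(x_i,\ i\ge n)$ and $\T=\bigcap_n\T_n$. An event $B\in\T$ can be
represented by a measurable property of sequences that is unaffected by
finitely many terms. Let $N(\xi)$ be the number of the $k$ strands having this
property, so that $\EXP N=k\mu(B)$.

Fix $n$, and consider the paths that start in $K$ at a time $\ge n$ and have
frequency at least $\gamma_0$. By Theorem~\ref{main}, their coupling classes
correspond one to one to the $k$ strands. Since $K$ is nonrandom, these paths
are determined by $\xi_{n+1},\xi_{n+2},\dots$, and hence so is $N$. This holds
for every $n$, so $N$ is almost surely constant. Thus $\mu(B)$ is a multiple of
$1/k$ for every $B\in\T$.

It follows that $\T$ is generated, up to null sets, by at most $k$ atoms. They
are permuted by $\Theta$, so $h_\infty=\EXP_\mu\{h\mid\T\}$ is invariant under
$\Theta^d$. The law of $(x_{nd+i})_{i\ge0}$ under $h_\infty\mu$ therefore does
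not depend on $n$. Its total variation distance from the law under $h\mu$ is at
most $\|\EXP_\mu\{h\mid\T_{nd}\}-h_\infty\|_1$, which tends to $0$ by reverse
martingale convergence. This proves (c).
\hfill$\Box$

\medskip
For the shortest queue model, neither uniqueness nor ordinary convergence can
be added to these results.

\begin{proposition}\label{examples}
Let $m=2$. Under the assumptions of Corollary~\ref{jsq}, and for any tie
breaking rule, the number of ergodic regimes with different laws can be
arbitrarily large, and the law of $X_n$ need not converge. If real residual
service times are allowed, there can be a continuum of ergodic regimes with
different laws.
\end{proposition}

\proof
Fix an integer $b\ge3$. In each period of length $b+3$, customers of types 1, 2
and 3 arrive at times $0$, $1$ and $b$, with service times $b+1$, $1$ and
$b+3$. The type of customer $0$ is uniformly distributed. This input is
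stationary and ergodic, and the work per period is $2b+5<2(b+3)$.

Let $1<c\le b$. Suppose that a customer of type 1 finds the list $(c,b+3)$ in
the first queue and finds the second queue empty. The three customers of the
period then find the queue lengths $(2,0)$, $(2,1)$ and $(1,2)$, so no tie
occurs. The first two join the second queue, which is empty again at time
$b+2$. The third joins the first queue, whose list at time $b+3$ is again
$(c,b+3)$. Each $c$ thus defines an ergodic regime, and different values give
different laws. There are $b-1$ integer values of $c$ and a continuum of real
ones.

Finally, start in the regime $c=2$ if customer $0$ has type 1, and in the
regime $c=3$ otherwise. The probability that $X_n=((2,b+3),\emptyset)$ is $1/3$
when $3$ divides $n$, and $0$ otherwise.
\hfill$\Box$

\medskip\noindent
{\bf Remark 4.}
The passage to residue classes in Theorem~\ref{limit} is needed even for
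constant input. With $m=2$, $S_n=3$ and $T_n=2$, the states $((1),\emptyset)$
and $(\emptyset,(1))$ alternate forever.

\end{document}
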